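\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\bm x}
\newcommand{\z}{\bm z}
\newcommand{\e}{\bm e}
\newcommand{\one}{\bm 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\A}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\Gam}{\bm\Gamma}
\newcommand{\dd}{\,\mathrm d}

\title{Extreme $L^1$-multivariate expectiles without tail equivalence:\\
minimax rate and extrapolation horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

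\begin{document}
\maketitle

\begin{abstract}
The estimation theory of extreme $L^1$-multivariate expectiles rests on multivariate regular variation and on equivalent marginal tails. We remove both hypotheses. The dependence structure is arbitrary, the marginal tail indices range over an interval $[\gamma-\Delta,\gamma]\subset(0,1)$, and a functional covariate is allowed. In dimension $d\ge3$ we determine, up to constant factors, the minimax relative error at every extreme level $1-p$. For $\gamma<1/2$ and effective sample size $N$, it is $\min\{1,(Np^{1+2\Delta})^{-1/(3+2\gamma)}\}$. It is attained by a convex program that uses no tail parameter. We then show that second order conditions on the tail dependence permit extrapolation only to levels $p=N^{-a}$ with $a$ below a finite horizon, of order $1/\Delta$ for small $\Delta$. Under the strongest of these conditions we compute the horizon exactly. The main tool is a stability inequality for the optimum system, valid for every integrable distribution with a constant depending only on the dimension.
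\end{abstract}

\section{Introduction}

A risk measure is useful at high levels only if it can be estimated there. Expectiles \cite{NP} occupy a special place among risk measures because they combine coherence with elicitability \cite{BB,Ziegel}. Their estimation in the tail of a heavy-tailed variable is well understood, without covariates \cite{DGS} and with functional covariates \cite{GSU}. The vector of marginal expectiles of a random vector is treated in \cite{PS}. There, different tail indices cause no difficulty: each component is estimated at an intermediate level $1-p$ with relative error $(np)^{-1/2}$, and is then extrapolated with its own index.

Marginal expectiles ignore the dependence between the risks. The $L^1$-expectiles of Maume-Deschamps, Rulli\`ere and Said \cite{MRS1} take it into account, and their components solve a coupled system. At extreme levels they are called multivariate extreme expectiles (MEEs). Under multivariate regular variation with equivalent tails, \cite{MRS2} derives a limiting system and obtains estimators for asymptotically independent or comonotonic risks. That work also examines the asymptotics when one margin dominates. Beck, Di Bernardino and Mailhot \cite{BDM} handle general tail dependence by minimizing the residual of an estimated limiting system. Di Bernardino, Lalo\"e and Pakzad \cite{DLP} add a functional covariate and study the speed of convergence, assuming that the optimization algorithm reaches a global minimum. In their conclusion they ask for a theory free of multivariate regular variation and tail equivalence. The question matters in practice, since distinct lines of business have no reason to share a tail index.

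We answer it for margins with power-like densities. Let the tail indices lie in $[\gamma-\Delta,\gamma]$, let $N$ be the effective sample size, and let $d\ge3$.

First, with no assumption on the dependence, we find the minimax relative error at level $1-p$ up to constants (Theorem \ref{th:rate}). For $\gamma<1/2$ it is
\[
\min\big\{1,\ (Np^{1+2\Delta})^{-1/(3+2\gamma)}\big\}.
\]
Even when $\Delta=0$, this is slower than the cube root of the number of tail observations. When $\Delta>0$, some levels well inside the range of the data cannot be estimated at all.

Second, we restore a second order condition of exponent $\mu$ on the tail dependence and ask for which $a$ the level $p=N^{-a}$ can be reached (Theorem \ref{th:horizon}). For $\Delta=0$ every $a$ can. For $0<\Delta\le\mu$, no estimator is uniformly consistent beyond
\[
a^\star=\frac{\mu}{(2\mu+1)\Delta}.
\]
We construct an estimator that is consistent for all $a<a^\star$ under a strong form of the second order condition, and for $a$ up to a constant fraction of $a^\star$ under the usual form.

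Without tail equivalence the components of an MEE grow at different speeds, and under arbitrary dependence the Jacobian of the system can be singular. We therefore avoid inverting a limiting system. Instead we prove a reverse Jensen inequality for the gradient of the score (Theorem \ref{th:stab}). Its algebraic ingredient is the uniform boundedness of weighted least squares solutions, due to Dikin \cite{Dikin}, Stewart \cite{Stewart} and Todd \cite{Todd}; see also \cite{BT,FS}. The lower bounds use the two-point method \cite{Tsybakov}, in the tradition of \cite{HW} for the tail index and \cite{DH} for the stable tail dependence function.

Section \ref{sec:not} describes the classes of distributions. Section \ref{sec:mee} presents the optimum system and the stability inequality, and Section \ref{sec:est} the estimators. The main results are stated and discussed in Section \ref{sec:main}. Their proofs are completed in Section \ref{sec:proofs}, and Section \ref{sec:aux} contains the proofs of the lemmas.

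\section{Notation and preliminaries}\label{sec:not}

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. For $B\subset[d]$, let $\one_B\in\{0,1\}^d$ be its indicator vector, and put $v(B)=\sum_{j\in B}v_j$ for $\bm v\in\R^d$. Sums indexed by $A$ or $B$ run over the nonempty subsets of $[d]$. For a measure $Q$ on $\R^d$ we write $Qg=\int g\dd Q$ and $Q[g;\cE]=\int_{\cE}g\dd Q$, the integration variable being $\z$. The Hellinger distance is given by $d_H^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$.

Fix $0<\gamma_0\le\gamma<1$ and $L\ge4d^{1/\gamma_0}/\gamma_0$, and put $\Delta=\gamma-\gamma_0$.

\begin{definition}[Marginal tails model]
The class $\cP$ consists of the laws $P$ on $[0,\infty)^d$ with the following property.
\begin{itemize}
\item[($\mathcal H$1)] For each $j$ there is $\gamma_j\in[\gamma_0,\gamma]$ such that the $j$th margin has, on $[1,\infty)$, a density $f_j$ with $L^{-1}\le \zeta^{1+1/\gamma_j}f_j(\zeta)\le L$.
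\end{itemize}
\end{definition}

Nothing is assumed about the dependence in $\cP$. For extrapolation we use a subclass. Write $\overline F_{jk}(\zeta,\zeta')=P(z_j>\zeta,z_k>\zeta')$.

\begin{definition}[Second order model]
Let $\mu>0$ and $\nu\ge0$. The class $\cP_{\mu,\nu}$ consists of the $P\in\cP$ with the following property.
\begin{itemize}
\item[($\mathcal H$2)] For all $j,k\in[d]$ there is a function $\lambda_{jk}$, homogeneous of degree one, such that for all $u,w>0$ with $u\wedge w\le1$,
\[
\big|\overline F_{jk}(u^{-\gamma_j},w^{-\gamma_k})-\lambda_{jk}(u,w)\big|\le L\,(u\wedge w)^{1+\mu}\Big(\frac{u\vee w}{u\wedge w}\Big)^{\nu}.
\]
\end{itemize}
\end{definition}

These classes increase with $\nu$. The usual second order condition corresponds to $\nu=1+\mu$; see Section \ref{sec:disc}.

The risk level is $\alpha=1-p$. The letters $c,C,p_0$ denote positive constants that depend only on $d,\gamma_0,\gamma,L$, and on $\mu,\nu,a$ where these appear. The constant $C_d$ depends only on $d$. Their values may change from line to line, and $\asymp$ means equality up to such constants. Except in Theorem \ref{th:stab} and Lemma \ref{lem:path}, we assume $p\le p_0\le1/2$.

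\section{Functional MEEs and stability of the optimum system}\label{sec:mee}

For $\z,\x\in\R^d$, put $S_\pm(\z,\x)=\sum_j(z_j-x_j)_\pm$ and $s_\alpha=\alpha S_+^2+pS_-^2$.

\begin{definition}[$L^1$-expectile \cite{MRS1,DLP}]
An $L^1$-expectile at level $\alpha$ of an integrable law $P$ is a minimizer $\e_\alpha(P)$ of $\x\mapsto P[s_\alpha(\cdot,\x)-s_\alpha(\cdot,\bm0)]$. If $P_y$ is the law of a random vector $\bm X$ given a covariate $Y=y$, the functional MEE is $\e_\alpha(P_y)$, with $\alpha$ close to one.
\end{definition}

The objective is finite, convex and coercive, so minimizers exist. The score is not strictly convex, and uniqueness will be part of Lemma \ref{lem:loc}. Let
\[
\A(\z,\x)=\{j:z_j>x_j\},\qquad W=\alpha S_++pS_-,
\]
\begin{equation}\label{eq:G}
\bm G=\alpha S_+\one_{\A}-pS_-\one_{\A^c}=W\one_{\A}-pS_-\one_{[d]},\qquad \Gam_P(\x)=P\bm G(\cdot,\x).
\end{equation}
If $P(z_j=x_j)=0$ for all $j$, the gradient of the objective at $\x$ is $-2\Gam_P(\x)$. The optimum system is then $\Gam_P(\x)=\bm0$. Subtracting two of its equations gives the balance relation
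\begin{equation}\label{eq:balance}
P[W;\,z_k>x_k,\ z_j\le x_j]=P[W;\,z_j>x_j,\ z_k\le x_k].
\end{equation}

The next result says that the increments of $\bm G$ cannot cancel in expectation, whatever the distribution.

\begin{theorem}[Stability]\label{th:stab}
For every $\alpha\in(0,1)$, every integrable law $P$ on $\R^d$ and all $\x,\x'\in\R^d$,
\[
P\,\|\bm G(\cdot,\x)-\bm G(\cdot,\x')\|_1\le C_d\,\|\Gam_P(\x)-\Gam_P(\x')\|_1 .
\]
\end{theorem}

The proof is in Section \ref{sec:det}. The left side can be bounded from below using a single margin, which yields \eqref{eq:ident} below. We measure errors by
\[
\rho(\x',\x)=1\wedge\max_{k}|x'_k/x_k-1| .
\]

\begin{lemma}[Location and identification]\label{lem:loc}
Every $P\in\cP$ has a unique expectile $\x=\e_\alpha(P)$, and $\Gam_P(\x)=\bm0$. With $u_k=x_k^{-1/\gamma_k}$,
\begin{equation}\label{eq:loc}
2\le x_k\le Cp^{-\gamma},\qquad cp\le u_k\le Cp^{(1-\gamma)/(1-\gamma_k)},\qquad k\in[d].
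\end{equation}
Moreover, for every $\x'\in\R^d$,
\begin{equation}\label{eq:ident}
\rho(\x',\x)^2\le Cp^{\gamma_0-1}\|\Gam_P(\x')\|_1 .
\end{equation}
\end{lemma}

The terms of the system can be of order $p^{1-\gamma}$, whereas \eqref{eq:ident} asks for a residual smaller than $p^{1-\gamma_0}$. The system must therefore be known to relative accuracy $p^\Delta$. Our lower bounds show that this requirement cannot be avoided.

\section{Approximated optimum problems}\label{sec:est}

Let $(\bm X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\bm X,Y)$, where $Y$ takes values in a separable Banach space $(E,\|\cdot\|_E)$. Fix $y\in E$. Given a kernel $K$ and a bandwidth $h_n$, put
\[
K_i=K(\|Y_i-y\|_E/h_n),\qquad \hat P=\frac{\sum_iK_i\,\delta_{\bm X_i}}{\sum_iK_i}.
\]
Whenever one of the following definitions fails to make sense, for instance if all $K_i$ vanish, the estimator is given an arbitrary value.

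\subsection{The empirical problem}

Our first estimator is any minimizer
\begin{equation}\label{eq:emp}
\hat\e\in\operatorname*{arg\,min}_{\x\in\R^d}\ \sum_{i=1}^nK_i\,s_\alpha(\bm X_i,\x).
\end{equation}
Splitting each $X_{ij}-x_j$ into two nonnegative variables turns \eqref{eq:emp} into a convex quadratic program. It does not involve $\gamma_0$, $\gamma$ or $L$.

\subsection{The extrapolated system}

Let $N$ be the effective sample size, defined in \eqref{eq:N} below, and put $t=N^{-1/(2\mu+1)}$ and $Z=\exp(\ln^2N)$. Let $\hat q_j$ be the $j$th marginal quantile function of $\hat P$. Let $\hat\gamma_j$ be the projection onto $[\gamma_0,\gamma]$ of
\[
\log_2\big(\hat q_j(1-t)/\hat q_j(1-2t)\big),
\]
a two-quantile version of the functional Hill estimator of \cite{GG}. Following the idea of \cite{dHS}, we estimate a remote quadrant by moving it into the range of the data:
\[
\hat F_{jk}(\zeta,\zeta')=s\,\hat P\big(z_j>s^{\hat\gamma_j}\zeta,\ z_k>s^{\hat\gamma_k}\zeta'\big),\qquad
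s=\min\big\{1,\ \zeta^{-1/\hat\gamma_j}/t,\ (\zeta')^{-1/\hat\gamma_k}/t\big\}.
\]
The approximated system $\hat\Gam=(\hat\Gamma_k)_{k\in[d]}$ and the search region are
\begin{align*}
\hat\Gamma_k(\x)&=\alpha\sum_{j=1}^d\int_{x_j}^Z\hat F_{jk}(\zeta,x_k)\dd\zeta-p\|\x\|_1\big(1-\hat F_{kk}(x_k,x_k)\big),\\
\hat{\mathcal K}&=\prod_{j=1}^d\big[(p^{1-\gamma}\ln N)^{-\hat\gamma_j/(1-\hat\gamma_j)},\ p^{-\gamma}\ln N\big].
\end{align*}
Our second estimator $\tilde\e$ is any point of $\hat{\mathcal K}$ at which $\|\hat\Gam\|_1$ is within $p$ of its infimum over $\hat{\mathcal K}$. Minimizing an estimated residual is the approach of \cite{BDM,DLP}. Here it is applied to the system at level $\alpha$ itself, with no passage to the limit.

\section{Optimal estimation of functional MEEs}\label{sec:main}

\subsection{Required assumptions}

The law of $Y$, the kernel and an exponent $\beta>0$ are fixed. The first class of assumptions concerns the design.
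\begin{enumerate}[label=(I.\arabic*)]
\item The small ball probability $\psi(h)=\p(\|Y-y\|_E\le h)$ is continuous, vanishes at $0$ and is positive for $h>0$.
\item $K$ vanishes outside $[0,1]$, and $L^{-1}\le K\le L$ on $[0,1]$.
\end{enumerate}
The bandwidth $h_n$ and the effective sample size $N$ are defined by
\begin{equation}\label{eq:N}
N=n\psi(h_n)=h_n^{-2\beta}.
\end{equation}
Then $N\to\infty$, and we assume $N\ge1$. The second class concerns the Markov kernel $(P_{y'})_{y'\in E}$ of conditional laws.
\begin{enumerate}[label=(II.\arabic*)]
\item $P_{y'}\in\cP$ for all $y'\in E$. The tail indices may depend on $y'$.
\item $d_H(P_{y'},P_y)\le\|y'-y\|_E^\beta$ for all $y'\in E$.
\end{enumerate}
Let $\cM$ be the set of such kernels, and $\cM_{\mu,\nu}$ the subset on which $P_y\in\cP_{\mu,\nu}$. We write $P=P_y$ and $\e=\e_\alpha(P)$. All statements and proofs also apply to an i.i.d.\ sample without covariate, with $K_i=1$ and $N=n$.

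\subsection{Main results}

Define
\begin{equation}\label{eq:rate}
r=1\wedge
\begin{cases}
(Np^{1+2\Delta})^{-1/(3+2\gamma)},&\gamma<1/2,\\[3pt]
\big(Np^{1+2\Delta}/\ln(2+Np)\big)^{-1/4},&\gamma=1/2,\\[3pt]
(N^{1-\gamma}p^{1-\gamma_0})^{-1/2},&\gamma>1/2.
\end{cases}
\end{equation}
Infima over $\bar\e$ are taken over all estimators.

\begin{theorem}[Minimax rate under arbitrary dependence]\label{th:rate}
The following bounds hold for all $n$ and all $p\le p_0$.
\begin{enumerate}[label=(\roman*)]
\item Let $d\ge2$. For every $\eps>0$ there is $M=M(\eps,d,\gamma_0,\gamma,L)$ such that
\[
\sup_{\cM}\ \p\big(\rho(\hat\e,\e)>Mr\big)\le\eps .
\]
\item Let $d\ge3$. Then
\[
\inf_{\bar\e}\ \sup_{\cM}\ \p\big(\rho(\bar\e,\e)\ge cr\big)\ge1/3 .
\]
\end{enumerate}
\end{theorem}

For the second result, put
\[
b=\min\Big\{1,\frac{1-\gamma}{\nu}\Big\},\qquad k_\nu=\frac1b+\frac{\nu}{1-\gamma_0},
\]
with $b=k_0=1$ when $\nu=0$.

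\begin{theorem}[Extrapolation horizon]\label{th:horizon}
Let $p=N^{-a}$ with $a>0$ fixed.
\begin{enumerate}[label=(\roman*)]
\item Let $d\ge2$. If $a\Delta k_\nu<\mu/(2\mu+1)$, then
\[
\sup_{\cM_{\mu,\nu}}\p\big(\rho(\tilde\e,\e)>N^{-c}\big)\xrightarrow[n\to\infty]{}0 .
\]
\item Let $\Delta>0$, and suppose that
\[
a>\max\Big\{\frac{\mu}{(2\mu+1)\Delta},\frac1{1+2\Delta}\Big\}\ \text{ if }d\ge3,\qquad
a>\max\Big\{\frac{\mu}{(\mu+1)\Delta},\frac1{1+\Delta}\Big\}\ \text{ if }d=2 .
\]
Then, for every $\nu\ge0$ and all large $n$,
\[
\inf_{\bar\e}\ \sup_{\cM_{\mu,\nu}}\p\big(\bar e_d/e_d\notin[N^{-c},N^{c}]\big)\ge1/3 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[About the estimable levels]
Let $d\ge3$. Without assumptions on the dependence, uniform consistency is possible if and only if $r\to0$. For $\gamma<1/2$ this means $p\gg N^{-1/(1+2\Delta)}$, and for $\gamma>1/2$ it means $p\gg N^{-(1-\gamma)/(1-\gamma_0)}$. In $\cM_{\mu,0}$ the two theorems give the following.
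\begin{itemize}
\item If $0<\Delta\le\mu$, the critical value of $a$ is exactly $a^\star=\mu/((2\mu+1)\Delta)$.
\item If $\Delta\ge\mu$ and $\gamma\le1/2$, it is $1/(1+2\Delta)$, as in $\cM$. The second order condition then does not improve the exponent.
\item Some level beyond the data, with $a>1$, is estimable if and only if $\Delta<\mu/(2\mu+1)$. This never happens when $\Delta\ge1/2$.
\end{itemize}
The lower bounds remain true when the tail indices are known.
\end{remark}

Theorem \ref{th:rate}(i) is proved in Section \ref{sec:upper}. The other three statements follow from two intermediate propositions, proved in Sections \ref{sec:system} and \ref{sec:pairs}. We write $U\lesssim V$, or $U=\tilde O(V)$, when $|U|\le C(\ln N)^CV$.

\begin{proposition}[Convergence of the approximated system]\label{prop:system}
Let $p=N^{-a}$. With probability tending to one, uniformly over $\cM_{\mu,\nu}$, we have $\e\in\hat{\mathcal K}$ and
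\[
\sup_{\x\in\hat{\mathcal K}}\|\hat\Gam(\x)-\Gam_P(\x)\|_1\lesssim p+p^{1-\gamma_0}\big(t^\mu p^{-\Delta k_\nu}\big)^b .
\]
\end{proposition}

\begin{proposition}[Indistinguishable pairs]\label{prop:pairs}
In each of the following cases there are $P_0,P_1\in\cP$, with the same tail indices and with $d_H^2(P_0,P_1)\le1/(9N)$, that have the stated property.
\begin{enumerate}[label=(\alph*)]
\item If $d\ge3$, then $\rho(\e_\alpha(P_1),\e_\alpha(P_0))\ge cr$.
\item Under the conditions of Theorem \ref{th:horizon}(ii) and for large $n$, both laws are in $\cP_{\mu,0}$, and the last component of $\e_\alpha(P_0)$ is at least $N^c$ times that of $\e_\alpha(P_1)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:horizon}(i)]
Since $\Gam_P(\e)=\bm0$, the definition of $\tilde\e$ gives $\|\Gam_P(\tilde\e)\|_1\le p+2\sup_{\hat{\mathcal K}}\|\hat\Gam-\Gam_P\|_1$ whenever $\e\in\hat{\mathcal K}$. By \eqref{eq:ident} and Proposition \ref{prop:system},
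\[
\rho(\tilde\e,\e)^2\lesssim p^{\gamma_0}+N^{b(a\Delta k_\nu-\mu/(2\mu+1))}
\]
with probability tending to one. Both terms are negative powers of $N$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:rate}(ii) and \ref{th:horizon}(ii)]
Take $P_0,P_1$ from Proposition \ref{prop:pairs}, and consider the kernels
\[
P^{(0)}_{y'}=P_0,\qquad P^{(1)}_{y'}=(1-w)P_1+wP_0,\quad w=1\wedge N\|y'-y\|_E^{2\beta}.
\]
The mixtures belong to $\cP$ because the tail indices agree. By convexity, $d_H^2(P^{(1)}_{y'},P_1)\le w/N$, so (II.2) holds. The kernels coincide outside the ball of radius $h_n$ around $y$. Hence the squared Hellinger distance between the two laws of the sample is at most $n\psi(h_n)d_H^2(P_0,P_1)\le1/9$, and their total variation distance is at most $1/3$.

For disjoint sets $\cE_0,\cE_1\subset\R^d$, it follows that $\p^{(0)}(\bar\e\notin\cE_0)+\p^{(1)}(\bar\e\notin\cE_1)\ge2/3$. In case (a), take $\cE_i=\{\x:\rho(\x,\e_\alpha(P_i))<cr/4\}$. In case (b), take for $\cE_i$ the points whose last component is within a factor $N^{c/3}$ of that of $\e_\alpha(P_i)$.
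\end{proof}

\subsection{Hypothesis discussion}\label{sec:disc}

\begin{itemize}
\item Condition ($\mathcal H$1) covers Pareto, Lomax, Burr and Fr\'echet margins with finite mean. It does not require marginal regular variation. It does exclude unbounded slowly varying factors, which the marginal model of \cite{DLP} allows.

\item For $\nu=1+\mu$, the right side of ($\mathcal H$2) is $L(u\vee w)^{1+\mu}$. This bound follows, for a suitable $L$, from the copula condition (6) of \cite{DLP} together with $P(z_j>u^{-\gamma_j})=c_ju+O(u^{1+\mu})$. The strong form $\nu=0$ holds for Pareto margins with a survival Clayton copula. It also holds for $X_j=(RV_j)^{\gamma_j}$, where $R$ is standard Pareto and $\bm V\in[0,1]^d$ is independent of $R$, so it does not restrict the limiting tail dependence. No differentiability of the copula is needed.

\item Condition (II.2) takes the place of the conditions on conditional distribution functions in \cite{DLP}, and is not implied by them. If $\psi(h)\asymp h^D$, then $N\asymp n^{2\beta/(2\beta+D)}$. If $-\ln\psi(h)\asymp h^{-2}$, then $N\asymp(\ln n)^\beta$. See \cite{FV} for examples of both kinds.

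\item The results are worst-case statements, and faster rates may hold at a fixed distribution. We do not claim that the upper bounds are sharp for $d=2$. For $d\ge3$, $\nu>0$ and $0<\Delta\le\mu$, we locate the horizon only between $a^\star/k_\nu$ and $a^\star$.
\end{itemize}

\section{Proofs of the main estimates}\label{sec:proofs}

\subsection{Two deterministic lemmas and proof of Theorem \ref{th:stab}}\label{sec:det}

A \emph{selection} at $\x'$ is a measurable map $\bm\omega:\R^d\to[0,1]^d$ with $\omega_j(\z)=\ind\{z_j>x'_j\}$ whenever $z_j\ne x'_j$. Put $\bm G^\omega(\z,\x')=W\bm\omega-pS_-\one_{[d]}$. These vectors make up the subdifferential of $s_\alpha(\z,\cdot)$ at $\x'$, multiplied by $-1/2$.

Fix $\x,\x'\in\R^d$, and put $\bm v=\x'-\x$, $\x^\tau=\x+\tau\bm v$ and $\A_\tau=\A(\z,\x^\tau)$. Define
\[
m_B(\z)=\int_0^1\big(\alpha\,\ind\{\A_\tau=B\}+p\,\ind\{\A_\tau^c=B\}\big)\dd\tau\in[0,1],
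\]
and let $I_j$ be the set of $\z$ such that $z_j$ lies strictly between $x_j$ and $x'_j$. Given weights $c_B\ge0$, let
\begin{equation}\label{eq:T}
T(\theta)=\sum_B(c_B\wedge\theta)\,|v(B)|,\qquad\theta>0 .
\end{equation}
The function $T$ is nondecreasing, and $T(\theta)/\theta$ is nonincreasing.

\begin{lemma}[Increments of the system]\label{lem:path}
Let $Q$ be a finite measure with a first moment, and $\bm\omega$ a selection at $\x'$. Assume that $\bm\omega=\one_{\A(\cdot,\x')}$, or that $Q(z_j=x_j)=0$ for all $j$. There are finite weights $c_B\ge Qm_B$ such that
\begin{gather}
Q\big[\bm G(\cdot,\x)-\bm G^\omega(\cdot,\x')\big]=\sum_Bc_B\,v(B)\,\one_B,\label{eq:path}\\
Q\,\|\bm G(\cdot,\x)-\bm G^\omega(\cdot,\x')\|_1\le d\sum_Bc_B|v(B)|.\label{eq:tv}
\end{gather}
Moreover, for $j\in[d]$, $\tau\in[0,1]$ and $s,w>0$,
\begin{equation}\label{eq:slab}
c_{\{j\}}\le s\le Q\big(I_j\cap\{W(\cdot,\x^\tau)\ge w\}\big)\quad\Longrightarrow\quad w\le2T(s)/s .
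\end{equation}
\end{lemma}

Let $V(s)=\operatorname{span}\{\one_B:c_B\ge s\}$. For $A\ne\emptyset$, let $\theta_A$ be the largest $s\ge0$ such that $\one_A\in V(s)$. Note that $\theta_A\ge c_A$. A large $\theta_A$ means that the system absorbs a perturbation in the direction $\one_A$ with a small displacement.

\begin{lemma}[Response to a perturbation]\label{lem:lin}
Let $c_B\ge0$, $\xi_A\in\R$ and $\bm v\in\R^d$ satisfy $\sum_Bc_Bv(B)\one_B=\sum_A\xi_A\one_A$. Then, for every $\theta>0$,
\[
T(\theta)\le C_d\sum_A|\xi_A|\,\frac{\theta}{\theta\vee\theta_A}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:stab}]
Use Lemma \ref{lem:path} with $Q=P$ and $\bm\omega=\one_{\A(\cdot,\x')}$. In Lemma \ref{lem:lin}, let $\xi_{\{j\}}$ be the $j$th component of $\Gam_P(\x)-\Gam_P(\x')$, let the other $\xi_A$ vanish, and take $\theta>\max_Bc_B$. Then $\sum_Bc_B|v(B)|\le C_d\|\Gam_P(\x)-\Gam_P(\x')\|_1$, and \eqref{eq:tv} concludes the proof.
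\end{proof}

\subsection{Proof of Theorem \ref{th:rate}(i)}\label{sec:upper}

Inequality \eqref{eq:ident} alone does not give the sharp rate when $\gamma<1/2$. We need one more fact: a cell $\{\A=A\}$ that produces much noise also has a large $\theta_A$. The noise carried by a set of probability $s$ is measured by
\[
\Xi(s)=N^{\gamma-1}\chi(Ns),\qquad \chi(w)^2=1+\int_0^w(1+u)^{-2\gamma}\dd u .
\]

\begin{lemma}\label{lem:xi}
The function $\Xi$ is nondecreasing, $\Xi(s)/s$ is nonincreasing, and
\begin{equation}\label{eq:xi1}
\Xi(ws)\le Cw^{1-\gamma_0}\,\Xi(s)\quad(w\ge1),\qquad \int_0^s(u^{-\gamma}\wedge N^\gamma)^2\dd u\le4N\,\Xi(s)^2 .
\end{equation}
The equation $\delta^2p^{1-\gamma_0}=\Xi(\delta p)$ has a unique positive root $\delta$, and $1\wedge\delta\asymp r$. If $\delta\le1$, then
\begin{equation}\label{eq:xi2}
N\delta p\ge1/\delta,\qquad p^{(1-\gamma)/(1-\gamma_0)}\le\delta^{2\gamma}N(\delta p)^2,\qquad p^{1-\gamma}N^{-1/2}\le2\,\Xi(p).
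\end{equation}
\end{lemma}

From now on, $Q=(n\E K_1)^{-1}\sum_iK_i\delta_{\bm X_i}$.

\begin{lemma}\label{lem:kernel}
Uniformly over $\cM$, for bounded measurable $g$ and Borel sets $\cE$,
\begin{equation}\label{eq:mom}
\E(Qg-Pg)^2\le C\Big(\frac{Pg^2}{N}+\frac{\|g\|_\infty^2}{N^2}\Big),\qquad
\p\Big(Q(\cE)<\frac{P(\cE)}2\Big)\le\frac{C}{NP(\cE)} .
\end{equation}
With probability tending to one, all quadrants $\mathcal R=\{z_j>\zeta,z_k>\zeta'\}$ satisfy
\begin{equation}\label{eq:quad}
|\hat P(\mathcal R)-P(\mathcal R)|\lesssim\sqrt{P(\mathcal R)/N}+1/N .
\end{equation}
\end{lemma}

Fix $\eps>0$. In this proof $M$ denotes constants that may also depend on $\eps$. Since $\rho\le1$, we may assume $\delta\le\delta_0$, where $\delta_0<1$ is a small constant of this kind. We call an event \emph{likely} if its probability can be made as close to one as desired by taking $M$ large and then $\delta_0$ small.

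Put $\x=\e$ and $\x'=\hat\e$. Fix $k\in[d]$ and let $\theta=\delta(u_k\vee p)$. By \eqref{eq:loc}, \eqref{eq:xi1} and the definition of $\delta$,
\begin{equation}\label{eq:theta}
\delta p\le\theta\le C\delta u_k,\qquad \Xi(\theta)\le C\delta^2(u_k\vee p)^{1-\gamma_0}\le C\theta\delta x_k .
\end{equation}
It suffices to show that $|v_k|\le M\delta x_k$ on a likely event.

Since $\hat\e$ solves \eqref{eq:emp}, there is a selection with $Q\bm G^\omega(\cdot,\hat\e)=\bm0$. If $Q\ne0$, then $\hat\e\ge\bm0$, because a negative component would make the corresponding component of $\bm G^\omega$ positive at every observation. By (II.1) and $x_j\ge2$, almost surely $Q(z_j=x_j)=0$ for all $j$. Lemma \ref{lem:path}, \eqref{eq:G} and $\Gam_P(\x)=\bm0$ now give
\begin{equation}\label{eq:noise}
\sum_Bc_Bv(B)\one_B=\sum_A\xi_A\one_A-\xi_0\one_{[d]},
\end{equation}
where
\[
W_A=W(\cdot,\x)\,\ind\{\A(\cdot,\x)=A\},\qquad \xi_A=(Q-P)W_A,\qquad \xi_0=p\,(Q-P)S_-(\cdot,\x).
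\]

\paragraph{Step 1: the noise.}
Let $\ell_A(s)=\inf\{w\ge0:P(W_A>w)\le s\}$ be the decreasing rearrangement of $W_A$. By \eqref{eq:loc}, $pS_-\le Cp^{1-\gamma}\le1$. Thus $W_A\le\|\z\|_1+1$, and $\ell_A(s)\le Cs^{-\gamma}$. Also $\ell_A$ vanishes beyond $q=P(\A\ne\emptyset)$. By \eqref{eq:loc} and \eqref{eq:xi2},
\[
q\le Cp^{(1-\gamma)/(1-\gamma_0)},\qquad\text{so}\qquad \sqrt{q/N}\le C\delta^\gamma\theta .
\]
Let $g=W_A\wedge M_1N^\gamma$ with $M_1$ large. By (II.1) and a union bound, $QW_A=Qg$ outside an event of probability $CM_1^{-1/\gamma}$. Furthermore $P(W_A-g)\le CN^{\gamma-1}$, and by \eqref{eq:xi1}, for every $s>0$,
\[
Pg^2=\int_0^q(\ell_A\wedge M_1N^\gamma)^2\le CM_1^2N\,\Xi(s)^2+q\,\ell_A(s)^2 .
\]
Recall that $\Xi\ge N^{\gamma-1}$. Chebyshev's inequality and \eqref{eq:mom} therefore show that, on a likely event,
\begin{equation}\label{eq:xiA}
|\xi_A|\le M\big(\Xi(s)+\delta^\gamma\theta\,\ell_A(s)\big)\qquad\text{for all $A$ and all $s>0$.}
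\end{equation}
In the same way, $|\xi_0|\le Mp^{1-\gamma}N^{-1/2}\le2M\,\Xi(p)$ is likely.

If $\ell_A(s)>0$, then $P(W_A\ge\ell_A(s))\ge s$. Since $\sum_{i\ge0}(N2^i\theta)^{-1}\le2\delta$, the second bound in \eqref{eq:mom} shows that the following is likely:
\begin{equation}\label{eq:mass}
Q\big(W_A\ge\ell_A(s)\big)\ge s/2\qquad\text{for all $A$ and all $s\in\{\theta,2\theta,4\theta,\dots\}$ with $\ell_A(s)>0$.}
\end{equation}
Finally, $P(\z\le\x/2)\ge1/2$ and $N\ge1/\delta$, so $Q(\z\le\x/2)\ge1/4$ is likely. For $\z\le\x/2$ and $\tau\le1/2$ we have $\A_\tau=\emptyset$, because $\hat\e\ge\bm0$. Hence $\theta_{[d]}\ge c_{[d]}\ge p/8$. We work on the intersection of these events.

\paragraph{Step 2: cells with small $\theta_A$.}
We claim that, for $s\in\{\theta,2\theta,4\theta,\dots\}$,
\begin{equation}\label{eq:claim}
s>2^{d+3}\theta_A\quad\Longrightarrow\quad \ell_A(s)\le8d\,T(\theta)/\theta .
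\end{equation}
Assume $\ell_A(s)>0$. Put $\sigma=2^{-d-3}s$, $J=\{j:c_{\{j\}}<\sigma\}$ and $\cE=\{W_A\ge\ell_A(s)\}$. By assumption $\one_A\notin V(\sigma)$.

Take $\z\in\cE\setminus\bigcup_{j\in J}I_j$ with $z_j\ne x_j$ for all $j$. Then $\A_0=A$, and for $\tau<1$ the set $\A_\tau$ differs from $A$ only at indices outside $J$. Hence $\one_{\A_\tau}-\one_A\in V(\sigma)$, and so $\one_{\A_\tau}\notin V(\sigma)$. In particular $\A_\tau\ne\emptyset$ and $c_{\A_\tau}<\sigma$. It follows that $\sum_{B:c_B<\sigma}m_B(\z)\ge\alpha\ge1/2$. Integrating, and using $Qm_B\le c_B$, we get
\[
Q\Big(\cE\setminus\bigcup_{j\in J}I_j\Big)\le2\cdot2^d\sigma=s/4 .
\]
By \eqref{eq:mass}, some $j\in J$ satisfies $Q(\cE\cap I_j)\ge s/(4d)$. Since $c_{\{j\}}<\sigma\le s/(4d)$, we may apply \eqref{eq:slab} with $\tau=0$ and with $s/(4d)$ in place of $s$. This gives $\ell_A(s)\le8d\,T(s)/s\le8d\,T(\theta)/\theta$, as claimed.

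\paragraph{Step 3: the bound on $T$.}
Let $s_A$ be the smallest element of $\{\theta,2\theta,4\theta,\dots\}$ exceeding $2^{d+3}\theta_A$. Then $\theta\le s_A\le2^{d+4}(\theta\vee\theta_A)$. Apply \eqref{eq:xiA} and \eqref{eq:claim} at $s_A$, and use the monotonicity of $\Xi(s)/s$:
\[
|\xi_A|\,\frac{\theta}{\theta\vee\theta_A}\le M\big(\Xi(\theta)+\delta^\gamma T(\theta)\big).
\]
Similarly,
\[
|\xi_0|\,\frac{\theta}{\theta\vee\theta_{[d]}}\le M\,\Xi(p)\,\frac{\theta}{\theta\vee p}\le M\,\Xi(\theta).
\]
Lemma \ref{lem:lin}, applied to \eqref{eq:noise}, yields $T(\theta)\le M(\Xi(\theta)+\delta^\gamma T(\theta))$. For $\delta_0$ small the last term is absorbed by the left side, which is finite. By \eqref{eq:theta}, there is a constant $M_2$ such that
\begin{equation}\label{eq:Tbound}
T(\theta)\le M_2\,\theta\,\delta x_k .
\end{equation}

\paragraph{Step 4: the component $k$.}
Let $\eta=M_3\delta$ with $M_3>12M_2$, and take $\delta_0\le1/(2M_3)$. Consider the deterministic sets
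\[
\cE_\pm=\{\z:\ \eta/3<\pm(z_k/x_k-1)<2\eta/3\}.
\]
By ($\mathcal H$1) and \eqref{eq:theta}, $P(\cE_\pm)\ge c\eta u_k\ge2\theta$ when $M_3$ is large. By \eqref{eq:mom}, it is likely that $Q(\cE_\pm)\ge\theta$ for both signs.

Suppose that $|v_k|>\eta x_k$. If $c_{\{k\}}\ge\theta$, then $T(\theta)\ge\theta|v_k|$, which contradicts \eqref{eq:Tbound}. So $c_{\{k\}}<\theta$. If $v_k>0$, then $\cE_+\subset I_k$ and $W(\cdot,\x)\ge\eta x_k/6$ on $\cE_+$. If $v_k<0$, then $\cE_-\subset I_k$ and $W(\cdot,\x')\ge\eta x_k/6$ on $\cE_-$. In both cases \eqref{eq:slab} gives
\[
\eta x_k/6\le2T(\theta)/\theta\le2M_2\delta x_k,
\]
which contradicts $M_3>12M_2$. Thus $|v_k|\le M_3\delta x_k$ on a likely event. A union bound over $k$ and the relation $\delta\asymp r$ finish the proof. \qed

\subsection{Proof of Proposition \ref{prop:system}}\label{sec:system}

We work on the event \eqref{eq:quad}, with $N$ large. Note that $(Nt)^{-1/2}=t^\mu$. By ($\mathcal H$2), $\lambda_{jk}(u,w)$ is the limit of $s^{-1}\overline F_{jk}((su)^{-\gamma_j},(sw)^{-\gamma_k})$ as $s\downarrow0$. It is therefore nondecreasing in each variable and at most $C(u\wedge w)$, and $c_j:=\lambda_{jj}(1,1)\asymp1$.

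For $u\asymp t$ we have $\hat P(z_j>u^{-\gamma_j})=c_ju(1+\tilde O(t^\mu))$. Hence $\hat q_j(1-it)=(it/c_j)^{-\gamma_j}(1+\tilde O(t^\mu))$ for $i=1,2$, and
\[
\hat\gamma_j-\gamma_j=\tilde O(t^\mu).
\]
With \eqref{eq:loc}, this shows that $\e\in\hat{\mathcal K}\subset[1,Z]^d$. It also shows that every $\x\in\hat{\mathcal K}$ satisfies, with $u_j=x_j^{-1/\gamma_j}$,
\begin{equation}\label{eq:K}
u_j^{1-\gamma_j}\lesssim p^{1-\gamma},\qquad u_j\lesssim p^{1-\Delta/(1-\gamma_0)} .
\end{equation}

Let $\zeta=u^{-\gamma_j}$ and $\zeta'=w^{-\gamma_k}$ lie in $[1,Z]$. Put $m=u\wedge w$ and $\Lambda=(u\vee w)/m$, and let $s$ be as in the definition of $\hat F_{jk}$. The logarithms of $u$, $w$ and $s$ are $O(\ln^2N)$. Consequently $m/s\ge t/2$, with $m/s\le2t$ if $s<1$, and
\[
s^{\hat\gamma_j}\zeta=(u'/s)^{-\gamma_j},\qquad s^{\hat\gamma_k}\zeta'=(w'/s)^{-\gamma_k},\qquad\text{where } u'/u,\ w'/w=1+\tilde O(t^\mu).
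\]
The corresponding quadrant $\mathcal R$ has $P(\mathcal R)\le Cm/s$, so \eqref{eq:quad} gives $\hat F_{jk}(\zeta,\zeta')=sP(\mathcal R)+\tilde O(mt^\mu)$. If $s=1$, then $sP(\mathcal R)=\overline F_{jk}(\zeta,\zeta')$. If $s<1$, then ($\mathcal H$2), monotonicity and homogeneity give
\begin{gather*}
sP(\mathcal R)=\lambda_{jk}(u',w')+O(mt^\mu\Lambda^\nu),\qquad \lambda_{jk}(u',w')=\lambda_{jk}(u,w)+\tilde O(mt^\mu),\\
\lambda_{jk}(u,w)=\overline F_{jk}(\zeta,\zeta')+O(mt^\mu\Lambda^\nu).
\end{gather*}
Both $\hat F_{jk}$ and $\overline F_{jk}$ are at most $Cm$. Since $b\le1$ and $b\nu\le1-\gamma$, we obtain
\begin{equation}\label{eq:Ferr}
|\hat F_{jk}-\overline F_{jk}|(\zeta,\zeta')\lesssim m\,(t^\mu\Lambda^\nu)^b\le t^{\mu b}\big(u+u^{1-b\nu}w^{b\nu}\big).
\end{equation}

Let $\x\in\hat{\mathcal K}$. Take $\zeta'=x_k$ and integrate \eqref{eq:Ferr} over $\zeta\in[x_j,Z]$. As $(1-b\nu)/\gamma_j\ge1$, the result is
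\[
\lesssim t^{\mu b}\big(u_j^{1-\gamma_j}+u_j^{1-\gamma_j-b\nu}u_k^{b\nu}\big)
\lesssim t^{\mu b}p^{1-\gamma-b\nu\Delta/(1-\gamma_0)}=p^{1-\gamma_0}\big(t^\mu p^{-\Delta k_\nu}\big)^b .
\]
Here we used \eqref{eq:K} and $u_j^{1-\gamma_j-b\nu}\le(u_j^{1-\gamma_j})^{1-b\nu/(1-\gamma)}\lesssim p^{1-\gamma-b\nu}$.

Finally, $0\le\|\x\|_1-S_-\le\|\z\|_1$, so the $k$th component of $\Gam_P(\x)$ equals
\[
\alpha\sum_j\int_{x_j}^\infty\overline F_{jk}(\zeta,x_k)\dd\zeta-p\|\x\|_1\big(1-\overline F_{kk}(x_k,x_k)\big)+O(p).
\]
The integrals beyond $Z$ are at most $CZ^{1-1/\gamma}\le p$. Replacing $\overline F_{kk}$ by $\hat F_{kk}$ in the second term costs $\tilde O(p^{1-\gamma}t^{\mu b})$. Adding these errors proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:pairs}}\label{sec:pairs}

We first describe a family of laws in dimension three, with $\gamma_1=\gamma_2=\gamma$ and $\gamma_3=\gamma_0$. Let $\theta\in(0,1]$ and $\varpi:(0,\theta]\to[0,1/2]$. Draw $U$ uniformly on $(0,1)$, and then a random set $J$ as follows. If $U>\theta$, then $J=\{1,2,3\}$. If $U=s\le\theta$, then
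\[
J=\{1,3\},\ \{2,3\},\ \{1,2\},\ \emptyset\quad\text{with respective probabilities}\quad \tfrac14,\ \tfrac14,\ \varpi(s),\ \tfrac12-\varpi(s).
\]
Let $P^{\theta,\varpi}$ be the law of $X_j=U^{-\gamma_j}\ind\{j\in J\}$, $j=1,2,3$. It belongs to $\cP$. By symmetry and uniqueness, the first two components of its expectile are equal. If $\varpi_0\in[1/8,1/3]$ is constant and $0\le\phi\le1/12$, the chi-square divergence between the laws of $(U,J)$ gives
\begin{equation}\label{eq:hell}
d_H^2\big(P^{\theta,\varpi_0},P^{\theta,\varpi_0+\phi}\big)\le14\int_0^\theta\phi^2 .
\end{equation}

For $d>3$, replace $X_3$ by $d-2$ identical components equal to $X_3/(d-2)$, and split $x_3$ in the same way. This preserves $S_\pm$, hence the optimum system, and it preserves ($\mathcal H$1) and ($\mathcal H$2) for the laws below. The cases $d\ge3$ thus reduce to $d=3$. We write points as $\x=(u^{-\gamma},u^{-\gamma},w^{-\gamma_0})$, and $\Gamma_k$ for the components of $\Gam$.

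\paragraph{Proof of (a).}
Suppose $2\theta\le u,w\le1$. When $U=s\le\theta$, the values of $W$ on $\{J=\{2,3\}\}$ and on $\{J=\{1,2\}\}$ are
\[
W_{23}(s,\x)=\alpha(s^{-\gamma}-x_1+s^{-\gamma_0}-x_3)+px_1,\qquad W_{12}(s,\x)=2\alpha(s^{-\gamma}-x_1)+px_3\ge cs^{-\gamma}.
\]
Under $P^{\theta,\varpi}$,
\begin{equation}\label{eq:31}
\Gamma_3(\x)-\Gamma_1(\x)=\int_0^\theta\big(\tfrac14W_{23}-\varpi W_{12}\big)\dd s+R(\x),\qquad
R(\x)=\int_u^wW\big((s^{-\gamma_j})_j,\x\big)\dd s,
\end{equation}
where the last integral is oriented.

\emph{Construction of $P_0$.} Take $w=u$ small. Uniformly in $\theta$ and $\varpi$, we have $P[S_+;z_1>x_1]\asymp u^{1-\gamma}$ and $P[S_-;z_1\le x_1]\asymp u^{-\gamma}$. So there are constants $c_1<C_1$, with $c_1\le1$, such that $\Gamma_1<0$ at $u=c_1p$ and $\Gamma_1>0$ at $u=C_1p$. Put
\[
\bar\delta=1\wedge\delta,\qquad\theta=c_1\bar\delta p/4 .
\]
For $u\in[c_1p,C_1p]$, let $\varpi_0(u)$ be the constant value of $\varpi$ for which \eqref{eq:31} vanishes. We have
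\[
\tfrac14W_{23}-\tfrac18W_{12}=\tfrac\alpha4(s^{-\gamma_0}-x_3)+p\big(\tfrac14x_1-\tfrac18x_3\big),\qquad 0\le s^{-\gamma_0}-x_3\le s^{-\gamma}-x_1 .
\]
Integrating and dividing by $\int_0^\theta W_{12}\ge c\theta^{1-\gamma}$ gives
\begin{equation}\label{eq:varpi}
0\le\varpi_0(u)-\tfrac18\le\min\{\tfrac18,Cp^\Delta\}+Cp .
\end{equation}
In particular $\varpi_0(u)\in[1/8,1/3]$. By continuity, there is $u\in[c_1p,C_1p]$ for which $\Gamma_1(\x)=0$ under $P_0=P^{\theta,\varpi_0(u)}$. All three equations then hold, so $\x=\e_\alpha(P_0)$.

\emph{Construction of $P_1$.} Let
\[
\phi(s)=\frac{(1+Ns)^{-\gamma}}{12\,\chi(N\theta)},\qquad P_1=P^{\theta,\varpi_0+\phi}.
\]
By \eqref{eq:hell}, $d_H^2(P_0,P_1)\le14/(144N)\le1/(9N)$. We also have
\begin{equation}\label{eq:signal}
\int_0^\theta\phi(s)s^{-\gamma}\dd s\ge c\,\bar\delta^2p^{1-\gamma_0}.
\end{equation}
Indeed, if $N\theta\ge1$, the integral is at least $N^{\gamma-1}(\chi(N\theta)^2-1)/(12\chi(N\theta))\ge c\,\Xi(\theta)\ge c\,\Xi(\bar\delta p)$, and $\Xi(\bar\delta p)\ge\bar\delta^2p^{1-\gamma_0}$ because $\bar\delta\le\delta$. If $N\theta<1$, then $\phi\ge c$ and the integral is at least $c\theta^{1-\gamma}$, which also suffices.

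\emph{Separation.} Let $\x'=\e_\alpha(P_1)$, with parameters $u',w'$, and put $\bm v=\x'-\x$ and $\eta=\rho(\x',\x)$. We may assume that $\eta$ is below a small constant, since otherwise (a) holds. Then $u',w'\in[u/2,2u]$ and $|u'-w'|\le C\eta p$. Expression \eqref{eq:31} vanishes both for $(P_0,\x)$ and for $(P_1,\x')$. Subtracting,
\[
\int_0^\theta\phi\,W_{12}(s,\x')\dd s=\theta v_1\Big(\alpha\big(2\varpi_0-\tfrac14\big)+\frac p4\Big)-\theta v_3\Big(\frac\alpha4+p\varpi_0\Big)+R(\x').
\]
We have $|v_1|\le C\eta p^{-\gamma}$ and $|v_3|\le C\eta p^{-\gamma_0}$. By \eqref{eq:varpi}, the coefficient of $\theta v_1$ is $O(p^\Delta)$. The first two terms are therefore at most $C\bar\delta\eta p^{1-\gamma_0}$.

If $w'\le u'$, then $R(\x')\le0$. Otherwise its integrand is $\alpha(s^{-\gamma_0}-x'_3)+2p(x'_1-s^{-\gamma})\le C\eta p^{-\gamma_0}$, so $R(\x')\le C\eta^2p^{1-\gamma_0}$. With \eqref{eq:signal} we obtain $\bar\delta^2\le C(\bar\delta\eta+\eta^2)$. Hence $\eta\ge c\bar\delta\asymp r$.

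\paragraph{Proof of (b) for $d\ge3$.}
By \eqref{eq:loc}, there is $C_2$ such that $cp\le u_j\le C_2p$ whenever $\gamma_j=\gamma$. Put
\[
t_1=\max\{C_2p,\ N^{-1/(2\mu+1)}\},\qquad\kappa=\tfrac1{12}(Nt_1)^{-1/2}\le t_1^\mu .
\]
Let $P_0=P^{1,1/8}$ and $P_1=P^{1,1/8+\phi}$, where $\phi=\kappa\,\ind_{(0,t_1]}$. The Hellinger bound follows from \eqref{eq:hell}. For both laws, the survival probability in ($\mathcal H$2) is $\int_0^m\p(j,k\in J\mid U=s)\dd s$, where $m$ is the smaller of the two arguments. It differs from a linear function of $m$ by at most $\kappa(m-t_1)_+\le m^{1+\mu}$. Hence both laws are in $\cP_{\mu,0}$.

At the expectile of either law, put $I=\int_0^u(s^{-\gamma}-x_1)\dd s\asymp p^{1-\gamma}$. Relation \eqref{eq:balance} reads
\begin{equation}\label{eq:bal13}
P[W;z_3>x_3,z_1\le x_1]=P[W;z_1>x_1,z_3\le x_3].
\end{equation}
Under $P_0$, suppose that $w>u$. The right side equals $\alpha I/4+pux_3/8$. The left side is at least $\alpha I/4+cwx_3$, from the event $J=\{2,3\}$. This is impossible for small $p$, so $w\le u\le C_2p$.

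Under $P_1$ we have $u\le t_1$, so the right side of \eqref{eq:bal13} is at least $\alpha I/4+2\alpha\kappa I$. On the left side, $(z_1-x_1)_+$ vanishes, $(z_2-x_2)_+$ contributes at most $\alpha I/4$, and $pS_-\le1$. The left side is thus at most $\alpha I/4+Cw^{1-\gamma_0}$. Therefore
\begin{equation}\label{eq:far}
(w/p)^{1-\gamma_0}\ge c\kappa p^{-\Delta}.
\end{equation}
Now $\kappa p^{-\Delta}\asymp\min\{N^{a\Delta-\mu/(2\mu+1)},N^{a\Delta-(1-a)/2}\}$ is a positive power of $N$. Since $x_3=w^{-\gamma_0}$, the claim follows.

\paragraph{Proof of (b) for $d=2$.}
Put $t_1=\max\{C_2p,N^{-1/(\mu+1)}\}$ and $\kappa=1/(18Nt_1)\le t_1^\mu$. Let $P_0$ be the law of $(U^{-\gamma},U^{-\gamma_0})$. Obtain $P_1$ by replacing the second component by $0$ with probability $\kappa$ when $U\le t_1$. Then $d_H^2(P_0,P_1)\le2\kappa t_1=1/(9N)$, and both laws are in $\cP_{\mu,0}$ as above.

Write the expectile as $(u^{-\gamma},w^{-\gamma_0})$. Under $P_0$, relation \eqref{eq:balance} forces $w=u\le C_2p$, since otherwise exactly one of its sides vanishes. Under $P_1$ it gives $\alpha\kappa I\le Cw^{1-\gamma_0}$, which is \eqref{eq:far}. Here $\kappa p^{-\Delta}\asymp\min\{N^{a\Delta-\mu/(\mu+1)},N^{a\Delta+a-1}\}$ is again a positive power of $N$. \qed

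\section{Auxiliary proofs and results}\label{sec:aux}

\subsection{Proofs of the deterministic lemmas}

\begin{proof}[Proof of Lemma \ref{lem:path}]
Fix $\z$. Along $\tau\mapsto\x^\tau$, the functions $S_+$ and $S_-$ are Lipschitz, with derivatives $-v(\A_\tau)$ and $v(\A_\tau^c)$ almost everywhere. Hence the oscillation of $W(\z,\x^\tau)$ over $[0,1]$ is at most $\sum_Bm_B(\z)|v(B)|$.

If $v_j\ne0$, the indicator of $z_j>x^\tau_j$ changes only at $\tau_j=(z_j-x_j)/v_j$. In that case put
\[
D_j(\z)=W(\z,\x^{\tau_j})\,\frac{\ind\{z_j>x_j\}-\omega_j(\z)}{v_j}.
\]
This quantity is nonnegative, and it vanishes unless $\tau_j\in[0,1]$. If $v_j=0$, put $D_j=0$; our assumption then gives $\omega_j=\ind\{z_j>x_j\}$ $Q$-almost everywhere. Adding the continuous part and the jumps of \eqref{eq:G} along the segment, we find that $Q$-almost everywhere
\[
\bm G(\z,\x)-\bm G^\omega(\z,\x')=\sum_Bm_B(\z)v(B)\one_B+\sum_jD_j(\z)v_j\one_{\{j\}} .
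\]
Set $c_{\{j\}}=Qm_{\{j\}}+QD_j$, and $c_B=Qm_B$ for the other sets. This gives \eqref{eq:path} and \eqref{eq:tv}.

On $I_j$ we have $W(\z,\x^{\tau_j})=D_j(\z)|v_j|$, and therefore
\[
W(\z,\x^\tau)\le D_j(\z)|v_j|+\sum_Bm_B(\z)|v(B)| .
\]
Under the hypothesis of \eqref{eq:slab}, there is a measure $Q'\le Q$ of mass $s$ carried by $I_j\cap\{W(\cdot,\x^\tau)\ge w\}$. It satisfies $Q'm_B\le c_B\wedge s$ and $Q'D_j\le c_{\{j\}}=c_{\{j\}}\wedge s$. Integrating the last display against $Q'$ gives $ws\le2T(s)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
We may assume that all $c_B>0$. Indeed, replacing $c_B$ by $c_B+\epsilon$ and $\xi_A$ by $\xi_A+\epsilon v(A)$ preserves the equation and decreases neither $T$ nor $\theta_A$, and we can let $\epsilon\downarrow0$.

Let $\mathsf M$ be the matrix with columns $\one_B$, let $\mathsf C=\operatorname{diag}(c_B)$, and let $\mathsf H=\mathsf M\mathsf C\mathsf M^\top$, which is invertible. We use the Dikin--Stewart--Todd bound in the form
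\begin{equation}\label{eq:dst}
c_B\|\mathsf H^{-1}\one_B\|_\infty\le d!\,.
\end{equation}
We recall its determinantal proof \cite{Dikin,BT}. Let $\mathsf M'$ be obtained from $\mathsf M$ by replacing row $k$ by the unit row vector at position $B$. By Cramer's rule and the Cauchy--Binet formula,
\[
c_B(\mathsf H^{-1}\one_B)_k=\frac{\det(\mathsf M\mathsf C\mathsf M'^\top)}{\det(\mathsf M\mathsf C\mathsf M^\top)}
=\frac{\sum_{\mathcal F}c_{\mathcal F}\det\mathsf M_{\mathcal F}\det\mathsf M'_{\mathcal F}}{\sum_{\mathcal F}c_{\mathcal F}(\det\mathsf M_{\mathcal F})^2}.
\]
Here $\mathcal F$ runs over the families of $d$ columns, and $c_{\mathcal F}$ is the product of their weights. The minors are integers of modulus at most $d!$, so $|\det\mathsf M_{\mathcal F}\det\mathsf M'_{\mathcal F}|\le d!\,(\det\mathsf M_{\mathcal F})^2$. This proves \eqref{eq:dst}.

We have $\bm v=\sum_A\xi_A\bm v^A$, where $\bm v^A=\mathsf H^{-1}\one_A$. By the symmetry of $\mathsf H$ and \eqref{eq:dst},
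\[
c_B|v^A(B)|=c_B|\one_A^\top\mathsf H^{-1}\one_B|\le C_d .
\]
Next, $\one_A$ is a linear combination of vectors $\one_B$ with $c_B\ge\theta_A$. The coefficients can be taken bounded by $C_d$, as there are only finitely many families of subsets of $[d]$. So \eqref{eq:dst} also gives $\|\bm v^A\|_\infty\le C_d/\theta_A$. The two bounds together yield $(c_B\wedge\theta)|v^A(B)|\le C_d\min\{1,\theta/\theta_A\}$. Summing over $A$ and $B$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
Let $\x$ be any minimizer, and $x_*=\max_jx_j$. The one-sided derivatives in the $k$th direction give
\begin{align}
\alpha P[S_+;z_k>x_k]&\le pP[S_-;z_k\le x_k],\label{eq:right}\\
\alpha P[S_+;z_k\ge x_k]&\ge pP[S_-;z_k<x_k].\label{eq:left}
\end{align}
Inequality \eqref{eq:right} rules out $x_k<0$. Hence $S_+\le\|\z\|_1$ and $S_-\le dx_*$. Put $\pi_k(\zeta)=P(z_k-\zeta)_+$, so that $\pi_k(\zeta)\asymp\zeta^{1-1/\gamma_k}$ for $\zeta\ge1$. By \eqref{eq:right},
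\begin{equation}\label{eq:stop}
\pi_k(x_k)\le2dp\,x_*,\qquad k\in[d].
\end{equation}
In particular $x_*\to\infty$ as $p\to0$, uniformly over $\cP$.

Since $P(\|\z\|_1>\zeta)\le C\zeta^{-1/\gamma}$, we have $P[\|\z\|_1;\cE]\le CP(\cE)^{1-\gamma}$ for every $\cE$. Applying \eqref{eq:left} to an index with $x_k=x_*$ gives $p(x_*-C)\le Cx_*^{1-1/\gamma}$, so $x_*\le Cp^{-\gamma}$. Now \eqref{eq:stop} shows that all components tend to infinity uniformly, and that $u_k^{1-\gamma_k}\le Cp^{1-\gamma}$. The margins have no atom at the $x_k$, so $\Gam_P(\x)=\bm0$.

On the event $\{\z\le\x/2\}$, whose probability is at least $1/2$, we have $S_-\ge x_*/2$. Thus \eqref{eq:left} and \eqref{eq:stop} give, for every $w\ge1$,
\[
px_*/4\le\sum_j\big(wx_jP(z_k\ge x_k)+\pi_j(wx_j)\big)\le Cwx_*u_k+Cw^{1-1/\gamma}px_* .
\]
Taking for $w$ a large constant gives $u_k\ge cp$. This proves \eqref{eq:loc}.

Let $\x'\in\R^d$, and let $z_k$ lie strictly between $x_k$ and $x'_k$. Of the two values $G_k(\z,\x)$ and $G_k(\z,\x')$, one is at least $\alpha(z_k-x_k\wedge x'_k)$ and the other is nonpositive. Put $\eta=\frac12\wedge|x'_k/x_k-1|$. The interval between $x_k$ and $x'_k$ contains an interval of length $\eta x_k$ on which $f_k\ge cu_k/x_k$. By Theorem \ref{th:stab},
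\[
C_d\|\Gam_P(\x')\|_1\ge c\eta^2x_ku_k=c\eta^2u_k^{1-\gamma_k}\ge c\eta^2p^{1-\gamma_0}.
\]
This is \eqref{eq:ident}. Applied to a second minimizer, it proves uniqueness.
\end{proof}

\subsection{Proofs of the lemmas on the sampling error}

\begin{proof}[Proof of Lemma \ref{lem:xi}]
The function $\chi^2$ is increasing, concave and positive at $0$, so $\chi(ws)\le\sqrt w\,\chi(s)$ for $w\ge1$. This gives the monotonicity statements, the existence and uniqueness of $\delta$, and the first bound in \eqref{eq:xi1} when $\gamma_0\le1/2$. When $\gamma_0>1/2$, that bound holds because $\chi$ is bounded. The second bound follows from $u^{-\gamma}\wedge N^\gamma\le2(u+1/N)^{-\gamma}$.

The equation for $\delta$ can be written as
\begin{equation}\label{eq:delta}
\delta^2=(Np)^{\gamma-1}p^{-\Delta}\chi(N\delta p).
\end{equation}
If $Np\le1$, then $\delta\ge1$ and $r\asymp1$. If $Np>1$, then $N\delta p\ge(Np)^{(1+\gamma)/2}\ge1$. For $w\ge1$, $\chi(w)$ is of order $w^{1/2-\gamma}$, $\ln^{1/2}(2+w)$ or $1$ in the three cases of \eqref{eq:rate}. Substitution in \eqref{eq:delta} gives $1\wedge\delta\asymp r$ when $\gamma\ne1/2$. Let $\gamma=1/2$. If $\delta\le1$, then $\ln(2+N\delta p)\asymp\ln(2+Np)$ and the same conclusion holds. If $\delta>1$, then $\Xi(p)>p^{1-\gamma_0}$, so $r\asymp1$.

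Suppose $\delta\le1$. Since $\chi\ge1$, \eqref{eq:delta} gives
\[
Np\,\delta^2\ge p^{-\Delta/(1-\gamma)}\delta^{-2\gamma/(1-\gamma)}\ge p^{-\Delta/(1-\gamma_0)}\delta^{-2\gamma}\ge1 .
\]
The first two bounds in \eqref{eq:xi2} follow. As $Np\ge1$, we have $\chi(Np)^2\ge(Np)^{1-2\gamma}/4$, which gives the third.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $P'=P_{y'}$ with $\|y'-y\|_E\le h_n$, so that $d_H^2(P',P)\le1/N$. The triangle and Cauchy--Schwarz inequalities give
\[
P'g^2\le2Pg^2+2\|g\|_\infty^2/N,\qquad (P'g-Pg)^2\le2(P'g^2+Pg^2)/N .
\]
The expectation of $Qg$ is an average of such $P'g$. By (I.2), $Qg$ is a sum of independent terms bounded by $C\|g\|_\infty/N$, and its variance is at most $C\sup_{P'}P'g^2/N$. This proves the first bound in \eqref{eq:mom}. The second follows by Chebyshev's inequality, and is trivial when $NP(\cE)<1$.

For a fixed set $\cE$, Bernstein's inequality and the same bounds give $|Q(\cE)-P(\cE)|\lesssim\sqrt{P(\cE)/N}+1/N$ with probability at least $1-N^{-3}$. Use the marginal quantiles of orders $i/\lceil N\rceil$ as thresholds, with strict or weak inequalities. Every quadrant then lies between two members of a fixed family of $O(N^2)$ sets, whose probabilities differ by at most $2/N$. A union bound proves \eqref{eq:quad} for $Q$. Since $\hat P=Q/Q(\R^d)$ and $Q(\R^d)=1+\tilde O(N^{-1/2})$, it also holds for $\hat P$.
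\end{proof}

\section*{Conclusion}

The two hypotheses singled out in \cite{DLP} play different roles. Multivariate regular variation is not needed for consistency at the levels where $r\to0$, and for $d\ge3$ the convex program \eqref{eq:emp} is minimax optimal without it. A common tail index is what makes extrapolation to every polynomial level possible. Once the indices differ by $\Delta$, the lighter components depend on the joint tail at relative accuracy $p^\Delta$, and the sample supplies this accuracy only down to a polynomial level.

Three questions remain open: the minimax rate in dimension two, the exact horizon for $\nu>0$, and the exact rate below the horizon in $\cM_{\mu,\nu}$.

\begin{thebibliography}{99}\small

\bibitem{BDM} N. Beck, E. Di Bernardino, M. Mailhot. Semi-parametric estimation of multivariate extreme expectiles. \emph{J. Multivariate Anal.} 184 (2021), 104758.

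\bibitem{BB} F. Bellini, V. Bignozzi. On elicitable risk measures. \emph{Quant. Finance} 15 (2015), 725--733.

\bibitem{BT} A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.} 139 (1990), 165--170.

\bibitem{DGS} A. Daouia, S. Girard, G. Stupfler. Estimation of tail risk based on extreme expectiles. \emph{J. R. Stat. Soc. Ser. B} 80 (2018), 263--292.

\bibitem{dHS} L. de Haan, A. K. Sinha. Estimating the probability of a rare event. \emph{Ann. Statist.} 27 (1999), 732--759.

\bibitem{DLP} E. Di Bernardino, T. Lalo\"e, C. Pakzad. Estimation of extreme $L^1$-multivariate expectiles with functional covariates. arXiv:2303.16848 (2023).

\bibitem{Dikin} I. I. Dikin. On the speed of an iterative process. \emph{Upravlyaemye Sistemy} 12 (1974), 54--60.

\bibitem{DH} H. Drees, X. Huang. Best attainable rates of convergence for estimators of the stable tail dependence function. \emph{J. Multivariate Anal.} 64 (1998), 25--46.

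\bibitem{FV} F. Ferraty, P. Vieu. \emph{Nonparametric Functional Data Analysis}. Springer, 2006.

\bibitem{FS} A. Forsgren, G. Sporre. On weighted linear least-squares problems related to interior methods for convex quadratic programming. \emph{SIAM J. Matrix Anal. Appl.} 23 (2001), 42--56.

\bibitem{GG} L. Gardes, S. Girard. Functional kernel estimators of large conditional quantiles. \emph{Electron. J. Stat.} 6 (2012), 1715--1744.

\bibitem{GSU} S. Girard, G. Stupfler, A. Usseglio-Carleve. Functional estimation of extreme conditional expectiles. \emph{Econom. Stat.} 21 (2022), 131--158.

\bibitem{HW} P. Hall, A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12 (1984), 1079--1084.

\bibitem{MRS1} V. Maume-Deschamps, D. Rulli\`ere, K. Said. Multivariate extensions of expectiles risk measures. \emph{Depend. Model.} 5 (2017), 20--44.

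\bibitem{MRS2} V. Maume-Deschamps, D. Rulli\`ere, K. Said. Extremes for multivariate expectiles. \emph{Stat. Risk Model.} 35 (2018), 111--140.

\bibitem{NP} W. K. Newey, J. L. Powell. Asymmetric least squares estimation and testing. \emph{Econometrica} 55 (1987), 819--847.

\bibitem{PS} S. A. Padoan, G. Stupfler. Joint inference on extreme expectiles for multivariate heavy-tailed distributions. \emph{Bernoulli} 28 (2022), 1021--1048.

\bibitem{Stewart} G. W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.} 112 (1989), 189--193.

\bibitem{Todd} M. J. Todd. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Oper. Res.} 38 (1990), 1006--1018.

\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Ziegel} J. F. Ziegel. Coherence and elicitability. \emph{Math. Finance} 26 (2016), 901--918.

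\end{thebibliography}
\end{document}
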